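\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ks}{\kappa_{*}}
\newcommand{\ku}{\kappa_{\mathrm u}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{AdaPen: The Rate of Ideal Importance Sampling\\ from Proximal Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling distribution that minimizes the variance of a stochastic gradient changes with the iterate, and evaluating it takes a pass over the data. It has been open whether variance-reduced methods can reach the rate of this ideal distribution without paying for it at every step. We settle the question, up to logarithms, for regularized sums of $n$ convex functions accessed through proximal queries. Let $\ks$ be the condition number of a sampler that knows the component gradients at the minimizer and re-optimizes its distribution at every point. We give a multiplier method with one growing penalty per component that needs $\widetilde O(n+n\ks^{1/3}+\sqrt{n\ks})$ queries, and we show that no randomized method does better. The method does not know $\ks$. It assumes neither smoothness nor any limit on how fast the ideal distribution moves. The number $\ks$ can be $n$ times smaller than the condition number given by the smoothness constants, and $\Omega(n^{1/3})$ times smaller than that of every fixed distribution. It can also be moderate for support vector machines, whose smoothness constants are infinite.
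\end{abstract}

\section{Introduction}

Regularized empirical risk minimization asks for the minimizer $x^*$ of
\begin{equation}\label{eq:erm}
F(x)=\frac1n\sum_{i=1}^n f_i(x)+\frac{\mu}{2}\|x\|^2,
\end{equation}
where each $f_i:\R^d\to\R$ is convex and $\mu>0$ is given. A variance-reduced method draws an index $i$ from a distribution $p$ and corrects $\nabla f_i(x)$ by a stored vector that approximates $\nabla f_i(x^*)$ \citep{jz13}. Its speed is governed by the second moment
\[
V_p(x)=\frac1{n^2}\sum_{i=1}^n\frac{\|\nabla f_i(x)-\nabla f_i(x^*)\|^2}{p_i}.
\]
An inequality $V_p(x)\le 2\mu\kappa_p\,(F(x)-F^*)$ is known as expected smoothness \citep{gower19}, and it leads to $O((n+\kappa_p)\log(1/\epsilon))$ gradient evaluations.

Suppose that $\nabla f_i$ is $L_i$-Lipschitz. Uniform sampling then has $\kappa_p\le\max_iL_i/\mu$. Sampling in proportion to $L_i$ replaces the maximum by the mean $\bar L$ \citep{nsw14,xz14,zz15}. Acceleration brings the cost to $\widetilde O(n+\sqrt{n\bar L/\mu})$ \citep{az17}, and further to
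\begin{equation}\label{eq:jst}
\widetilde O\Big(n+\sum_{i=1}^n\sqrt{L_i/(n\mu)}\Big)
\end{equation}
\citep{jst22}. All of these bounds charge each example for its worst behavior anywhere in the space.

At a given point, however, only a few examples may matter. By the Cauchy--Schwarz inequality, the best distribution at $x$ and its second moment are
\begin{equation}\label{eq:ideal}
p_i(x)\propto\|\nabla f_i(x)-\nabla f_i(x^*)\|,
\qquad
V_*(x)=\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x^*)\|\Big)^2 .
\end{equation}
We call this \emph{ideal importance sampling}, and write $\ks$ for the condition number defined by $V_*$. It satisfies $\ks\le\kappa_p$ for every $p$. The rule cannot be run cheaply: even with a snapshot in place of $x^*$, drawing one index requires all $n$ gradients.

\subsection{Adaptive Sampling Rules}

Many methods approximate rules such as \eqref{eq:ideal}. \citet{zz15} derive the variance-minimizing distribution and relax it to fixed upper bounds. \citet{cqr15} analyze dual coordinate ascent with probabilities recomputed from all the dual residuals at each iteration, and propose a cheaper heuristic for practical use. \citet{srj17} sample optimally with respect to maintained upper and lower bounds on the gradients, so their gain depends on the quality of those bounds.

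A second approach treats the choice of $p$ as online learning. The comparator is either the best fixed distribution \citep{namkoong17,bkl18}, or the moving one when decreasing step sizes slow its motion \citep{es20}. Closest to our question, \citet{zlk23} identify the ideal dynamic distribution for loopless SVRG and Katyusha and use an online sampler to approximate it. Their guarantees keep a contraction factor determined by $\bar L$, with the cumulative excess variance of the sampler as an additional term.

More is known when the losses have structure that limits how fast the weights can change. To minimize the maximum of $n$ Lipschitz and smooth losses, \citet{cjjs21} use the stability of softmax weights in a small ball. They obtain $\widetilde O(n\epsilon^{-2/3}+\sqrt n\,\epsilon^{-1})$ queries, a bound of the same shape as ours. \citet{rfgs26} study sums of $(L_0,L_1)$-smooth functions, where curvature is tied to the gradient norm. For general convex losses no such stability is available, and an example can become the most important one after an arbitrarily short move.

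We therefore ask: how many component queries are needed to minimize \eqref{eq:erm} in terms of $n$ and $\ks$ alone, when the queries spent on finding the important examples are counted too? We know of no earlier answer.

\subsection{Multiplier Methods}

We use the oracle of \citet{ws16}. A \emph{query} $(i,u,b)$, with $u\in\R^d$ and $b>0$, returns $f_i(u)$, a subgradient of $f_i$ at $u$, and the proximal point
\begin{equation}\label{eq:oracle}
\argmin_z\ f_i(z)+\frac b2\|z-u\|^2 .
\end{equation}
This kind of access underlies accelerated dual coordinate ascent \citep{ssz16}, Point-SAGA \citep{defazio16} and stochastic primal-dual methods \citep{cers18}. For a linear model, \eqref{eq:oracle} is a one-dimensional problem. In federated learning it corresponds to one contact with one client.

The proximal method of multipliers \citep{rock76} gives component $i$ its own copy $z_i$ of the variable. It enforces $z_i=x$ through a multiplier and a quadratic penalty $b_i$. Replacing the copies by $x$ at the end incurs an error of the form
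\[
\sum_i(\text{gradient deviation of component }i)\cdot\|x-z_i\|.
\]
The usual analysis bounds the distances $\|x-z_i\|$ in mean square. It must then bound the deviations in mean square too, and so it sees $V_p$ for a fixed $p$. If \emph{every} distance is small, only the sum of the deviations appears, and that sum is what $V_*$ measures. It no longer matters which components are important at the output.

We obtain such a uniform bound by letting each penalty follow the largest value reached by the displacement $v_i$ of its multiplier:
\begin{equation}\label{eq:rule}
v_i\leftarrow v_i+\alpha\, b_i(x-z_i),\qquad b_i\leftarrow\max\{b_i,\ \|v_i\|/\rho\}.
\end{equation}
Here $\rho$ is a radius, and the damping factor $\alpha$ ensures that no penalty more than doubles in one step. We call the method AdaPen.

Several ingredients are borrowed. Penalties proportional to multipliers are implicit in the exponential multiplier method \citep{tb93}, and \citet{xu17} adapt one penalty per node in consensus ADMM. Our treatment of inexact subproblems is the hybrid proximal extragradient technique \citep{ss99,ms10}. Charging the increments of a monotone step-size parameter to the method's own descent inequality, to show that the parameter stabilizes, is the argument of \citet{wwb18} for a single learning rate.

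\subsection{Our contributions}

Let $\ku$ denote $\kappa_p$ for uniform $p$. Our main result, Theorem~\ref{thm:upper}, is that AdaPen returns a certified $\epsilon$-solution after
\begin{equation}\label{eq:main}
O\Big(\Big(n+\min\big\{\,n\ks^{1/3}+\sqrt{n\ks},\ \sqrt{n\ku}\,\big\}\Big)\log^2(2n)\,\log\frac{2\Delta_0}{\epsilon}\Big)
\end{equation}
queries in expectation, where $\Delta_0$ bounds the initial error. The components are arbitrary finite convex functions, and neither condition number is an input.

We complement this with a lower bound, Theorem~\ref{thm:lower}, which matches \eqref{eq:main} up to the logarithms for every randomized method. Ignoring logarithms and the trivial range $\ks=O(1)$, the worst-case answer to our question is as follows. The ideal rate $n+\ks$ is attainable exactly when $\ks\gtrsim n^{3/2}$. Its accelerated form $n+\sqrt{n\ks}$ is attainable exactly when $\ks\gtrsim n^3$.

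Section~\ref{sec:examples} shows that the dependence on $\ks$ cannot be recovered from the constants $L_i$, whether they are known or estimated, or from the best fixed distribution. The bound \eqref{eq:main} can be smaller than \eqref{eq:jst} by a factor $\sqrt n$, up to logarithms. It also gives the hinge loss a rate of the smooth type under a margin condition.

\section{AdaPen for Convex Finite Sums}

Divide $F$ by $\mu$ and absorb the factor $1/(n\mu)$ into $f_i$. This changes neither the condition numbers nor the ratio $\Delta_0/\epsilon$. Unless stated otherwise, we now work with
\begin{equation}\label{eq:norm}
F(x)=\sum_{i=1}^n f_i(x)+\frac12\|x\|^2 .
\end{equation}
Fix subgradients $g_i^*\in\partial f_i(x^*)$ with $x^*+\sum_ig_i^*=0$. We are given a starting point $x_0$, a number $\Delta_0\ge F(x_0)-F^*$ and a tolerance $\epsilon\in(0,\Delta_0)$.

Formally, $\ks$ and $\kappa_p$ are the smallest numbers such that
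\begin{equation}\label{eq:kappa}
\Big(\sum_i\|g_i-g_i^*\|\Big)^2\le2\ks\Delta,
\qquad
\sum_i\frac{\|g_i-g_i^*\|^2}{p_i}\le2\kappa_p\Delta
\end{equation}
whenever $\epsilon\le\Delta\le\Delta_0$, $F(x)-F^*\le\Delta$ and $g_i\in\partial f_i(x)$ for all $i$. These constants are no larger than the global ones in the introduction. Since level sets are compact, $\ks$ and $\ku$ are finite even without smoothness.

If the components in \eqref{eq:norm} have $\ell_i$-Lipschitz gradients, then $\sum_i\|g_i-g_i^*\|^2/(2\ell_i)\le F(x)-F^*$, and hence
\begin{equation}\label{eq:static}
\ks\le\sum_i\ell_i,\qquad\ku\le n\max_i\ell_i .
\end{equation}

Our benchmark is the standard analysis of SGD-star \citep{ghr20}, applied to the distribution \eqref{eq:ideal}.

\begin{lemma}\label{lem:classical}
Suppose that the $f_i$ are differentiable and that $(\sum_i\|\nabla f_i(x)-g_i^*\|)^2\le2\kappa(F(x)-F^*)$ for all $x$, where $\kappa>0$. Draw $i$ from $p(x)$, put $\eta=1/\kappa$, and set
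\[
x^+=\frac1{1+\eta}\Big(x-\eta\sum_jg_j^*-\eta\,\frac{\nabla f_i(x)-g_i^*}{p_i(x)}\Big),
\]
omitting the last term if all deviations vanish. Then $\Ex\|x^+-x^*\|^2\le(1+1/\kappa)^{-1}\|x-x^*\|^2$.
\end{lemma}

This iteration needs the unknown vectors $g_i^*$ and a full pass per step. We replace it by the scheme below.

The state consists of a center $c$, reference subgradients $g_i^0$, displacements $v_i$ and penalties $b_i$. For a given state, define
\begin{align*}
z_i(x)&=\argmin_z\ f_i(z)+\ip{g_i^0+v_i}{x-z}+\frac{b_i}2\|x-z\|^2,\\
y_i(x)&=g_i^0+v_i+b_i\,(x-z_i(x)),\\
s(x)&=x+\sum_iy_i(x).
\end{align*}
One query at $u=x+(g_i^0+v_i)/b_i$ yields $z_i(x)$ and $y_i(x)$. Optimality of $z_i(x)$ gives $y_i(x)\in\partial f_i(z_i(x))$.

\begin{algorithm}[H]
\caption{AdaPen -- One Stage}\label{alg:stage}
\begin{algorithmic}
\STATE {\bfseries Input:} point $x_0$, error bound $\Delta$, integer $\gamma\ge1$
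\STATE $k\leftarrow\min\{\gamma,n\}$, \ $\rho\leftarrow2\sqrt{\Delta/k}$, \ $c\leftarrow x_0$
\STATE For all $i$: query $g_i^0\in\partial f_i(x_0)$, and set $v_i\leftarrow0$, $b_i\leftarrow\gamma$
\FOR{$t=1,\dots,6\gamma$}
\STATE If $\sum_ib_i>2n\gamma$, abort
\STATE Using Lemma~\ref{lem:inner}, find $x_t$ with $\|s(x_t)+\gamma(x_t-c)\|\le\gamma\|x_t-c\|$
\STATE For all $i$: $z_{i,t}\leftarrow z_i(x_t)$, \ $y_{i,t}\leftarrow y_i(x_t)$, \ $d_{i,t}\leftarrow x_t-z_{i,t}$
\STATE $s_t\leftarrow s(x_t)$, \ $\alpha_t\leftarrow\rho/\max\{\rho,\ \max_i\|d_{i,t}\|\}$
\STATE $c\leftarrow c-\alpha_ts_t/\gamma$
\STATE For all $i$: $v_i\leftarrow v_i+\alpha_tb_id_{i,t}$, and then $b_i\leftarrow\max\{b_i,\|v_i\|/\rho\}$
\ENDFOR
\STATE {\bfseries Output:} $\bar x$ and $\min M$, as defined in \eqref{eq:avg}
\end{algorithmic}
\end{algorithm}

Step $t$ produces a quadratic minorant of $F$,
\[
M_t(x)=\frac12\|x\|^2+\sum_i\big(f_i(z_{i,t})+\ip{y_{i,t}}{x-z_{i,t}}\big).
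\]
With sums running over the steps executed so far, put
\begin{equation}\label{eq:avg}
W=\sum_t\alpha_t,\qquad \bar x=\frac1W\sum_t\alpha_tx_t,\qquad M=\frac1W\sum_t\alpha_tM_t .
\end{equation}
Since $M\le F$, the computable number $F(\bar x)-\min M$ bounds the error of $\bar x$. The full method uses it to choose $\gamma$.

\begin{algorithm}[H]
\caption{AdaPen}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0$, $\Delta_0$, tolerance $\epsilon$
\STATE $x\leftarrow x_0$, \ $\Delta\leftarrow\Delta_0$, \ $\gamma\leftarrow1$
\REPEAT
\STATE Run Algorithm~\ref{alg:stage} on $(x,\Delta,\gamma)$
\IF{it does not abort and $F(\bar x)-\min M\le\Delta/2$}
\STATE $x\leftarrow\bar x$, \ $\Delta\leftarrow\Delta/2$
\ELSE
\STATE $\gamma\leftarrow2\gamma$
\ENDIF
\UNTIL{$\Delta\le\epsilon$}
\STATE {\bfseries Output:} $x$
\end{algorithmic}
\end{algorithm}

\begin{remark}
\textbf{Choosing $\Delta_0$.} By strong convexity, $\Delta_0=\frac12\|g\|^2$ is valid for any $g\in\partial F(x_0)$, and it costs one pass. For nonnegative losses, $\Delta_0=F(x_0)$ is also valid.
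\end{remark}

The analysis rests on two facts.
\begin{itemize}
\item The accumulated disagreement of a copy is at most logarithmic in its penalty.
\item Once $\gamma$ passes a threshold, the penalties stabilize: their sum never exceeds twice its initial value, and few steps are damped.
\end{itemize}
To state the consequence, let
\[
\lambda=\log_2(8n),\qquad
P(K_*,K_{\mathrm u})=\min\Big\{K_*^{1/3}+\sqrt{K_*/n},\ \sqrt{K_{\mathrm u}/n}\Big\}.
\]

\begin{theorem}[Convergence at the ideal condition number]\label{thm:upper}
Let $f_1,\dots,f_n:\R^d\to\R$ be convex. Algorithm~\ref{alg:main} stops almost surely, and its output satisfies $F(x)-F^*\le\epsilon$. Its expected number of queries is at most
\[
C\,n\lambda\,\big(1+\lambda P(\ks,\ku)\big)\,\Big\lceil\log_2\frac{\Delta_0}\epsilon\Big\rceil,
\]
where $C$ is an absolute constant.
\end{theorem}

For $\ks\gg n^{3/2}$, the total number of queries in Theorem~\ref{thm:upper} is below the number of \emph{iterations} guaranteed by Lemma~\ref{lem:classical}. By \eqref{eq:static}, the second branch of $P$ also keeps the bound within logarithmic factors of the Point-SAGA rate, which is $n+\sqrt{n\max_iL_i/\mu}$ in the scaling of \eqref{eq:erm}.

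Four lemmas lead to the theorem, and their proofs are in Appendix~\ref{app:ingredients}. The first describes the only place where the method samples.

\begin{lemma}\label{lem:inner}
Suppose that $\sum_ib_i\le2n\gamma$. Then proximal SVRG, sampling $i$ in proportion to $b_i$, finds a point $x_t$ as required by Algorithm~\ref{alg:stage} with $O(n\lambda)$ queries in expectation.
\end{lemma}

The other three are deterministic and hold for any such points $x_t$. After any positive number of steps of a stage, define
\[
A_i=\sum_t\alpha_td_{i,t},\qquad
E_i=\sum_t\alpha_t\ip{y_{i,t}-g_i^0}{d_{i,t}},\qquad
E=\sum_iE_i .
\]
Thus $A_i$ is the accumulated disagreement of copy $i$. Below, $v_i$ and $b_i$ denote the current values.

\begin{lemma}\label{lem:growth}
No penalty more than doubles in one step. Moreover,
\begin{gather}
2E_i\ \ge\ \frac{\|v_i\|^2}{b_i}+\rho^2(b_i-\gamma)+\gamma\sum_t\alpha_t\|d_{i,t}\|^2,\label{eq:energy}\\
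\|A_i\|\le\rho\log_2\frac{2b_i}\gamma,\qquad\gamma\|A_i\|^2\le12E_i .\label{eq:offset}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:descent}
Let $x,x'\in\R^d$ and $g_i\in\partial f_i(x')$, and put $g=x'+\sum_ig_i$. Then
\[
W\big(F(x')+\ip g{\bar x-x'}-M(x)\big)+E\ \le\ \frac\gamma2\|x-x_0\|^2+\sum_i\ip{g_i-g_i^0}{A_i}.
\]
\end{lemma}

The left side of Lemma~\ref{lem:descent} contains $E$, which is at least linear in the penalties. The right side is at most logarithmic in them. Also, the right side involves only subgradients taken at the common points $x_0$ and $x'$, so no assumption is needed at the scattered points $z_{i,t}$. This gives stabilization above the threshold
\[
\gamma_*=\min\Big\{\max\big\{(32\lambda^2\ks)^{1/3},\ (32\lambda^2\ks/n)^{1/2}\big\},\ (192\ku/n)^{1/2}\Big\}.
\]

\begin{lemma}\label{lem:stabilize}
Run Algorithm~\ref{alg:stage} with $F(x_0)-F^*\le\Delta$, $\epsilon\le\Delta\le\Delta_0$ and $\gamma\ge\gamma_*$. Then it does not abort. At its end, $W\ge5\gamma$, and
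\[
\sum_i\ip{g_i-g_i^0}{A_i}\le\gamma\Delta
\]
whenever $F(x')-F^*\le\Delta$ and $g_i\in\partial f_i(x')$.
\end{lemma}

\section{A Lower Bound for Randomized Methods}

We next show that $P$ is the right number of passes. We allow any adaptive randomized algorithm, with query points of any norm. The proof combines the randomly rotated chain of \citet{ws16} with the device of hiding its links among the components, which \citet{cjjs21} use for the maximal loss. Each link has a dead zone proportional to $\|x\|$, so no bounded domain is needed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all $n\ge2$ and $K_*,K_{\mathrm u}>0$, the following holds in sufficiently high dimension. For every randomized algorithm making at most
\[
c_0\,n\big(1+P(K_*,K_{\mathrm u})\big)
\]
queries, there are smooth convex components with $\ks\le K_*$ and $\ku\le K_{\mathrm u}$ on which its output $\hat x$ satisfies
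\[
F(\hat x)-F^*>\frac{F(0)-F^*}{200}
\]
with probability at least $4/5$.
\end{theorem}

\begin{remark}\label{rem:prox}
Markov's inequality extends the bound to the expected cost of algorithms such as AdaPen. Note also that proximal access cannot be dropped from Theorem~\ref{thm:upper}. A single $G$-Lipschitz component in \eqref{eq:erm} has $\ks\le2G^2/(\mu\epsilon)$, and subgradient methods need $\Omega(G^2/(\mu\epsilon))$ queries for such problems in the worst case \citep{ny83}.
\end{remark}

The construction uses the following function.

\begin{lemma}\label{lem:chain}
For an integer $r\ge1$ and $\xi\in\R^{2r}$, let
\[
Q(\xi)=-\xi_1+\frac{r^2}2\sum_{j=1}^{2r-1}(\xi_j-\xi_{j+1})_+^2+\frac12\|\xi\|^2 .
\]
Its minimizer satisfies $\xi_j^*\ge1/(8r)$ for all $j$, and $Q(\xi^*)\ge-1/r$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:lower}:}
Write $P=P(K_*,K_{\mathrm u})$. By averaging, it suffices to give a random instance on which every deterministic algorithm succeeds with probability at most $1/5$.

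Suppose first that $P<6$. Let one uniformly random component be $-\ip ex$, where $e$ is uniform among ten orthonormal vectors, and let the others be zero. Then $\ks=\ku=0$ and $F(x)-F^*=\frac12\|x-e\|^2$. With $n/10$ queries, the algorithm finds the nonzero component with probability at most $1/10$. The output it gives on seeing only zero components succeeds for at most one choice of $e$. This proves the claim in this case.

From now on $P\ge6$. Put $r=\lfloor P/6\rfloor$, $n'=\lfloor n/2\rfloor$ and $T=n'r/40\ge nP/1440$. Consider an algorithm making at most $T$ queries.

\emph{The instance.} Let $e_1,\dots,e_{2r}$ be a uniformly random orthonormal family in $\R^d$. For $1\le j<2r$, define link $j$ by
\[
\psi_j(x)=\frac{r^2}2\big(\ip{e_j-e_{j+1}}x-\eta\|x\|\big)_+^2 .
\]
Here $\eta>0$ will be small in terms of $n$ and $r$ only. Fix two disjoint sets of $n'$ components. Draw the owners $o(j)$ independently and uniformly, from the first set for odd $j$ and from the second for even $j$. With $\delta=3r^3\eta$, set
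\[
f_i(x)=\sum_{j:\,o(j)=i}\psi_j(x)+\frac\delta2\|x\|^2-\mathbf 1_{\{i=1\}}\ip{e_1}x .
\]

\emph{Convexity and condition numbers.} Restrict $\tau_j(x)=\ip{e_j-e_{j+1}}x-\eta\|x\|$ to a unit-speed line that misses the origin. On this line $\psi_j'$ is locally Lipschitz, and almost everywhere
\[
\psi_j''=r^2\,\mathbf 1_{\{\tau_j>0\}}\big((\tau_j')^2+\tau_j\tau_j''\big).
\]
Since $-\eta/\|x\|\le\tau_j''\le0$ and $\tau_j\le\sqrt2\|x\|$, we have $\tau_j\tau_j''\in[-\sqrt2\eta,0]$ wherever $\tau_j>0$. The links of one component have the same parity, so their vectors $e_j-e_{j+1}$ are orthogonal. The sum of $(\tau_j')^2$ over these links is therefore at most $(\sqrt2+\eta\sqrt{2r})^2$, which is at most $3$ for small $\eta$.

Hence $0\le f_i''\le3r^2+\delta$ on such lines. By continuity, both $f_i$ and $\frac12(3r^2+\delta)\|x\|^2-f_i$ are convex on $\R^d$, so $\nabla f_i$ is $(3r^2+\delta)$-Lipschitz. The same holds after removing any set of links. A component without links has a $\delta$-Lipschitz gradient. Once $n\delta\le1$, \eqref{eq:static} gives
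\[
\ks\le7r^2\min\{r,n\}\le K_*,\qquad\ku\le4nr^2\le K_{\mathrm u}.
\]
Here we used $r\le\frac13\max\{K_*^{1/3},\sqrt{K_*/n}\}$ and $r\le\frac16\sqrt{K_{\mathrm u}/n}$.

\emph{A truncated run.} We define a second run of the algorithm, in which only $e_1$ is revealed at the start. Phase $j$ is the period during which exactly $e_1,\dots,e_j$ are revealed. A query to $o(j)$ during phase $j$ ends that phase and reveals $e_{j+1}$ before it is answered. Each query to a component $i$ is answered for the function obtained from $f_i$ by removing all links that involve an unrevealed vector.

Both vectors of every removed link are unrevealed. Indeed, at most one link has exactly one revealed vector. If the query revealed nothing, $i$ does not own this link. If the query revealed a vector, $i$ owns the preceding link, and parity again shows that it does not own this one.

Let $w$ be a query point, a returned proximal point, or the output. It is determined by the owners and the vectors revealed so far, including any revealed by the current query. Given these, each unrevealed $e_l$ is a uniform unit vector in a subspace of dimension at least $d-2r$. Thus
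\[
\mathbb P\Big(|\ip{e_l}w|>\frac\eta2\|w\|\Big)\le\frac4{\eta^2(d-2r)} .
\]
For $d$ large, with probability at least $9/10$ none of these at most $2r(2T+1)$ events occurs. On this good event, the removed links and their gradients vanish at each query point. They also vanish at each returned proximal point. As they are nonnegative, that point is the proximal point of $f_i$ itself. By induction, the truncated run then coincides with the real one.

\emph{Few phases end.} Until phase $j$ ends, the truncated answers do not depend on $o(j)$. So the probability that phase $j$ is completed using at most $n'/20$ of the queries is at most $1/20$. If the first $r$ phases all end within $T$ queries, at least $r/2$ of them are this short. By Markov's inequality, that has probability at most $1/10$. Altogether, with probability at least $4/5$ the real output satisfies
\begin{equation}\label{eq:tail}
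|\ip{e_l}{\hat x}|\le\frac\eta2\|\hat x\|\qquad\text{for all }l>r .
\end{equation}

\emph{The error.} Let $F_0$ be the objective with $\eta=\delta=0$. It equals $Q$ in the coordinates $\ip{e_j}x$, plus half the squared norm of the remaining coordinates. We have $|F(x)-F_0(x)|=O(\eta)\|x\|^2$, where the implied constants here and below depend only on $n$ and $r$.

Both functions vanish at $0$ and are at least $\frac12\|x\|^2-\|x\|$. Their minimizers therefore have norm at most $2$, and an output of norm greater than $2$ fails. If $\|\hat x\|\le2$ and \eqref{eq:tail} holds, then strong convexity of $F_0$ and Lemma~\ref{lem:chain} give
\begin{align*}
F(\hat x)-F^*&\ge\frac12\sum_{l>r}\big(\xi_l^*-\ip{e_l}{\hat x}\big)^2-O(\eta)\ge\frac1{128r}-O(\eta),\\
F(0)-F^*&\le\frac1r+O(\eta).
\end{align*}
For small $\eta$, the ratio exceeds $1/200$. \hfill$\square$

\section{Examples}\label{sec:examples}

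Three examples compare $\ks$ with the quantities in earlier guarantees.

\paragraph{Smoothness constants can lose a factor $n$.}
Use the scaling of \eqref{eq:erm}. Let $h:\R\to\R$ have derivative $h'(t)=\min\{1,t_+\}$, and put $f_i(x)=n\,h(\ip ax-i)$ for a unit vector $a$. Every $L_i$ equals $n$. The curved pieces do not overlap, so the mean $f$ of the components has a $1$-Lipschitz gradient. All deviations $\nabla f_i(x)-\nabla f_i(x^*)$ point the same way, and hence
\[
V_*(x)=\|\nabla f(x)-\nabla f(x^*)\|^2\le2(F(x)-F^*).
\]
Thus $\ks\le1/\mu$, while $\bar L/\mu=n/\mu$. For $\mu\le n^{-3}$, the bound \eqref{eq:jst} is $\widetilde O(n/\sqrt\mu)$ and \eqref{eq:main} is $\widetilde O(\sqrt{n/\mu})$.

\paragraph{Every fixed distribution can lose a factor of order $n^{1/3}$.}
This holds even if the distribution is chosen with knowledge of $x^*$ and of the level set. In the scaling of \eqref{eq:norm}, let $m=n^{2/3}$ and define on $\R^n$
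\[
f_i(x)=\tfrac12\max\{x_i^2,\ \|x\|^2/m\}.
\]
Then $x^*=0$, $g_i^*=0$ and $2F(x)\ge n^{1/3}\|x\|^2$. For $x\ne0$, at most $m$ indices have $x_i^2\ge\|x\|^2/m$. Therefore
\[
\sum_i\|g_i\|\le\sqrt m\,\|x\|+\frac nm\|x\|=2n^{1/3}\|x\|,
\]
and $\ks\le4n^{1/3}$.

On the other hand, any $p$ has an entry $p_i\le1/n$. Take $x$ on the $i$th coordinate axis with $F(x)=\Delta_0$. There $\|g_i\|^2/p_i\ge n\|x\|^2$ and $2F(x)\le3n^{1/3}\|x\|^2$. So $\kappa_p\ge n^{2/3}/3$.

\paragraph{Support vector machines.}
Return to \eqref{eq:erm} with $f_i(x)=(1-\ip{a_i}x)_+$ and $\|a_i\|\le1$, the labels being absorbed into the $a_i$. Accelerated dual coordinate ascent guarantees $\widetilde O(n+\sqrt{n/(\mu\epsilon)})$ queries \citep{ssz16}. The hypothesis below says that the margins have density $O(B)$ near $1$, apart from an exceptional fraction $\nu$.

\begin{corollary}\label{cor:svm}
Let $B>0$ and $\nu\ge0$. Suppose that, for all $x$ and $t>0$, at most $(\nu+Bt)n$ indices satisfy $|1-\ip{a_i}x|\le t$. Then $\ks\le(4B+\nu^2/\epsilon)/\mu$. In particular, for $\nu^2/B\le\epsilon<1$, AdaPen started from $x_0=0$ and $\Delta_0=1$ uses
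\[
O\Big(\big(n+n(B/\mu)^{1/3}+\sqrt{nB/\mu}\,\big)\log^2(2n)\log(2/\epsilon)\Big)
\]
queries in expectation.
\end{corollary}

\begin{proof}
Let $F(x)-F^*\le\Delta$. Write $g_i=-\beta_ia_i$ and $g_i^*=-\beta_i^*a_i$, where $-\beta_i,-\beta_i^*\in[-1,0]$ are subgradients of the scalar hinge. Then
\[
f_i(x)-f_i(x^*)-\ip{g_i^*}{x-x^*}=|\beta_i-\beta_i^*|\,|1-\ip{a_i}x|.
\]
The mean of the left side is at most $\Delta$. Splitting the indices according to whether $|1-\ip{a_i}x|\le t$ gives
\[
\frac1n\sum_i\|g_i-g_i^*\|\le\nu+Bt+\frac\Delta t .
\]
With $t=\sqrt{\Delta/B}$, we get $V_*(x)\le2\nu^2+8B\Delta$. Divide by $2\mu\Delta$, use $\Delta\ge\epsilon$, and apply Theorem~\ref{thm:upper}.
\end{proof}

The mechanism is that $V_*$ is quadratic in the fraction of examples that change sides of the margin, whereas the second moment under uniform sampling is linear in that fraction.

\section{Conclusion}

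With proximal queries, a convex finite sum can be minimized at an accelerated rate governed by ideal importance sampling. The price of not being told the ideal distribution is $\ks^{1/3}$ additional passes, up to logarithms, and this price is unavoidable. AdaPen does not track the distribution. It raises individual penalties until every copy agrees on average with the common variable, and its descent inequality limits the total increase.

Two questions are left open. Our bounds differ by the factor $\log^2(2n)\log(2\Delta_0/\epsilon)$. We also do not determine the complexity when only gradients are available. Remark~\ref{rem:prox} rules out acceleration in terms of $\ks$ alone in that model, but it may be possible if the ideal variance bound is assumed between every pair of points.

\begin{thebibliography}{99}

\bibitem[Allen-Zhu(2017)]{az17}
Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.

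\bibitem[Borsos et~al.(2018)]{bkl18}
Z.~Borsos, A.~Krause, and K.~Y. Levy. Online variance reduction for stochastic optimization. In \emph{COLT}, 2018.

\bibitem[Carmon et~al.(2021)]{cjjs21}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In \emph{COLT}, 2021.

\bibitem[Chambolle et~al.(2018)]{cers18}
A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik, and C.-B. Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. \emph{SIAM Journal on Optimization}, 28(4), 2018.

\bibitem[Csiba et~al.(2015)]{cqr15}
D.~Csiba, Z.~Qu, and P.~Richt\'arik. Stochastic dual coordinate ascent with adaptive probabilities. In \emph{ICML}, 2015.

\bibitem[Defazio(2016)]{defazio16}
A.~Defazio. A simple practical accelerated method for finite sums. In \emph{NeurIPS}, 2016.

\bibitem[El~Hanchi and Stephens(2020)]{es20}
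A.~El~Hanchi and D.~Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. In \emph{NeurIPS}, 2020.

\bibitem[Gorbunov et~al.(2020)]{ghr20}
E.~Gorbunov, F.~Hanzely, and P.~Richt\'arik. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. In \emph{AISTATS}, 2020.

\bibitem[Gower et~al.(2019)]{gower19}
R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin, and P.~Richt\'arik. SGD: General analysis and improved rates. In \emph{ICML}, 2019.

\bibitem[Jin et~al.(2022)]{jst22}
Y.~Jin, A.~Sidford, and K.~Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. In \emph{COLT}, 2022.

\bibitem[Johnson and Zhang(2013)]{jz13}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.

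\bibitem[Monteiro and Svaiter(2010)]{ms10}
R.~D.~C. Monteiro and B.~F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM Journal on Optimization}, 20(6), 2010.

\bibitem[Namkoong et~al.(2017)]{namkoong17}
H.~Namkoong, A.~Sinha, S.~Yadlowsky, and J.~C. Duchi. Adaptive sampling probabilities for non-smooth optimization. In \emph{ICML}, 2017.

\bibitem[Needell et~al.(2014)]{nsw14}
D.~Needell, N.~Srebro, and R.~Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. In \emph{NeurIPS}, 2014.

\bibitem[Nemirovski and Yudin(1983)]{ny83}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Rockafellar(1976)]{rock76}
R.~T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Mathematics of Operations Research}, 1(2), 1976.

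\bibitem[Rudomanov et~al.(2026)]{rfgs26}
M.~Rudomanov, I.~Fomin, A.~V. Gasnikov, and F.~S. Stonyakin. Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.

\bibitem[Shalev-Shwartz and Zhang(2016)]{ssz16}
S.~Shalev-Shwartz and T.~Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. \emph{Mathematical Programming}, 155, 2016.

\bibitem[Solodov and Svaiter(1999)]{ss99}
M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Analysis}, 7, 1999.

\bibitem[Stich et~al.(2017)]{srj17}
S.~U. Stich, A.~Raj, and M.~Jaggi. Safe adaptive importance sampling. In \emph{NeurIPS}, 2017.

\bibitem[Tseng and Bertsekas(1993)]{tb93}
P.~Tseng and D.~P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. \emph{Mathematical Programming}, 60, 1993.

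\bibitem[Woodworth and Srebro(2016)]{ws16}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.

\bibitem[Wu et~al.(2018)]{wwb18}
X.~Wu, R.~Ward, and L.~Bottou. WNGrad: Learn the learning rate in gradient descent. arXiv:1803.02865, 2018.

\bibitem[Xiao and Zhang(2014)]{xz14}
L.~Xiao and T.~Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM Journal on Optimization}, 24(4), 2014.

\bibitem[Xu et~al.(2017)]{xu17}
Z.~Xu, G.~Taylor, H.~Li, M.~Figueiredo, X.~Yuan, and T.~Goldstein. Adaptive consensus ADMM for distributed optimization. In \emph{ICML}, 2017.

\bibitem[Zhao et~al.(2023)]{zlk23}
B.~Zhao, B.~Lyu, and M.~Kolar. L-SVRG and L-Katyusha with adaptive sampling. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Zhao and Zhang(2015)]{zz15}
P.~Zhao and T.~Zhang. Stochastic optimization with importance sampling for regularized loss minimization. In \emph{ICML}, 2015.

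\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof ingredients}\label{app:ingredients}

We use the main theorem of \citet{xz14}, specialized to sampling in proportion to the smoothness bounds.

\begin{lemma}[Proximal SVRG]\label{lem:svrg}
Let $\Phi=\sum_{i=1}^n\phi_i+R$ be $\gamma$-strongly convex, where $R$ is closed and convex and each $\phi_i$ is convex with a $b_i$-Lipschitz gradient. Put $S=\sum_ib_i$. Run proximal SVRG with probabilities $b_i/S$, step size $0<\eta<1/(4S)$ and epoch length $m$. If
\[
q=\frac1{\gamma\eta(1-4S\eta)m}+\frac{4S\eta(m+1)}{(1-4S\eta)m}<1,
\]
then its snapshots $u_0,u_1,\dots$ satisfy $\Ex\,\Phi(u_j)-\Phi^*\le q^j(\Phi(u_0)-\Phi^*)$. An epoch uses $n+2m$ gradients of the $\phi_i$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:classical}}

Put $D=\sum_i\big(f_i(x)-f_i(x^*)-\ip{g_i^*}{x-x^*}\big)$. Then $F(x)-F^*=D+\frac12\|x-x^*\|^2$, and convexity gives $\sum_i\ip{\nabla f_i(x)-g_i^*}{x-x^*}\ge D$. Since $\sum_jg_j^*=-x^*$,
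\[
(1+\eta)(x^+-x^*)=x-x^*-\eta\,\frac{\nabla f_i(x)-g_i^*}{p_i(x)} .
\]
The expected squared norm of the right side is at most
\[
\|x-x^*\|^2-2\eta D+2\eta^2\kappa\Big(D+\frac12\|x-x^*\|^2\Big)=(1+\eta)\|x-x^*\|^2 .
\]
Dividing by $(1+\eta)^2$ completes the proof. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:inner}}

Let $\phi_i(x)$ be the minimum value in the definition of $z_i(x)$. Up to a translation and an additive constant, it is a Moreau envelope of $f_i$. It is therefore convex, and its gradient $y_i(x)$ is $b_i$-Lipschitz. Put
\[
\Phi(x)=\sum_i\phi_i(x)+\frac12\|x\|^2+\frac\gamma2\|x-c\|^2 .
\]
Then $\nabla\Phi(x)=s(x)+\gamma(x-c)$. The function $\Phi$ is $\gamma$-strongly convex, and its gradient has Lipschitz constant at most $S+1+\gamma\le4n\gamma$.

Apply Lemma~\ref{lem:svrg} from $u_0=c$, with $\eta=1/(16S)$ and $m=300n$. Since $S\le2n\gamma$,
\[
q\le\frac{128n+1}{3m}+\frac13\le\frac12 .
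\]
Test $\|\nabla\Phi(u_j)\|\le\gamma\|u_j-c\|$ at each snapshot, and return the first one that passes.

Let $\hat u$ minimize $\Phi$, and put $D=\|c-\hat u\|$. If $D=0$, then $u_0$ passes. Otherwise, smoothness and strong convexity give $\Ex\|u_j-\hat u\|^2\le4n\,2^{-j}D^2$. The test passes whenever $\|u_j-\hat u\|\le D/(5n)$, because then
\[
\|\nabla\Phi(u_j)\|\le\tfrac45\gamma D\le\gamma\|u_j-c\| .
\]
By Markov's inequality, snapshot $j$ fails with probability at most $100n^32^{-j}$. The expected number of epochs is thus $O(\lambda)$, and each costs $O(n)$ queries. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:growth}}

Fix a component and a step, and drop their indices. Let $(v,b)$ and $(v^+,b^+)$ be the values before and after the step. The update maintains $\|v\|\le\rho b$, and the damping ensures $\alpha\|d\|\le\rho$. Hence $\|v^+\|\le2\rho b$ and $b\le b^+\le2b$.

Since $y-g^0=v+bd$ and $v^+=v+\alpha bd$,
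\[
2\alpha\ip{y-g^0}d=\frac{\|v^+\|^2-\|v\|^2}b+(2\alpha-\alpha^2)\,b\|d\|^2 .
\]
The last term is at least $\gamma\alpha\|d\|^2$, because $\alpha\le1$ and $b\ge\gamma$. If $b^+>b$, then $\|v^+\|=\rho b^+$, and so
\[
\frac{\|v^+\|^2}b-\frac{\|v^+\|^2}{b^+}=\rho^2\,\frac{b^+}b\,(b^+-b)\ge\rho^2(b^+-b).
\]
This also holds when $b^+=b$. Therefore
\[
2\alpha\ip{y-g^0}d\ge\frac{\|v^+\|^2}{b^+}-\frac{\|v\|^2}b+\rho^2(b^+-b)+\gamma\alpha\|d\|^2 .
\]
Summing from the initial values $v=0$ and $b=\gamma$ proves \eqref{eq:energy}.

Next, write
\[
\alpha d=\frac{v^+-v}b=\Big(\frac{v^+}{b^+}-\frac vb\Big)+v^+\Big(\frac1b-\frac1{b^+}\Big).
\]
The first bracket telescopes. The last term has norm $\rho(b^+/b-1)$. This is at most $\rho\log_2(b^+/b)$, since $w-1\le\log_2w$ for $w\in[1,2]$. Consequently
\[
\|A_i\|\le\frac{\|v_i\|}{b_i}+\rho\log_2\frac{b_i}\gamma .
\]
Together with $\|v_i\|\le\rho b_i$, this gives the first part of \eqref{eq:offset}.

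For $w\ge1$ we have $\ln w\le(w-1)/\sqrt w$, and hence $(\log_2w)^2\le3(w-1)$. Squaring the last display and using $\gamma\le b_i$ and \eqref{eq:energy}, we obtain
\[
\gamma\|A_i\|^2\le2\,\frac{\|v_i\|^2}{b_i}+6\rho^2(b_i-\gamma)\le12E_i ,
\]
which is the second part. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:descent}}

Let $c$ and $c^+=c-\alpha_ts_t/\gamma$ be the centers before and after step $t$. Squaring the condition on $x_t$ gives $\|s_t\|^2\le2\gamma\ip{s_t}{c-x_t}$. As $\alpha_t\le1$,
\begin{equation}\label{eq:hpe}
\frac\gamma2\big(\|c-x\|^2-\|c^+-x\|^2\big)
=\alpha_t\ip{s_t}{c-x}-\frac{\alpha_t^2}{2\gamma}\|s_t\|^2
\ge\alpha_t\ip{s_t}{x_t-x}.
\end{equation}
The function $M_t$ is convex and $\nabla M_t(x_t)=s_t$, so
\begin{equation}\label{eq:model}
\ip{s_t}{x_t-x}\ge M_t(x_t)-M_t(x).
\end{equation}
Convexity at $x'$ gives
\begin{align*}
f_i(z_{i,t})&\ge f_i(x')+\ip{g_i}{x_t-x'}-\ip{g_i}{d_{i,t}},\\
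\tfrac12\|x_t\|^2&\ge\tfrac12\|x'\|^2+\ip{x'}{x_t-x'}.
\end{align*}
Substituting these into the definition of $M_t$,
\begin{equation}\label{eq:common}
M_t(x_t)\ge F(x')+\ip g{x_t-x'}+\sum_i\ip{y_{i,t}-g_i^0}{d_{i,t}}-\sum_i\ip{g_i-g_i^0}{d_{i,t}} .
\end{equation}
Insert \eqref{eq:model} and \eqref{eq:common} into \eqref{eq:hpe} and sum over $t$. The left side of \eqref{eq:hpe} telescopes to at most $\frac\gamma2\|x_0-x\|^2$, which proves the claim. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:stabilize}}

Consider the state after any executed step. That step began with $\sum_ib_i\le2n\gamma$, so now $b_i\le4n\gamma$ for every $i$. By \eqref{eq:offset}, $\|A_i\|\le\rho\lambda$.

Let $H$ be the supremum of $\sum_i\ip{g_i-g_i^0}{A_i}$ over all $x'$ with $F(x')-F^*\le\Delta$ and all $g_i\in\partial f_i(x')$. It is nonnegative, since $x'=x_0$ is allowed. Apply Lemma~\ref{lem:descent} with $x=x'=x^*$ and $g_i=g_i^*$. Here $g=0$, $M(x^*)\le F^*$ and $\frac12\|x^*-x_0\|^2\le\Delta$. Hence
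\begin{equation}\label{eq:EH}
E\le\gamma\Delta+H .
\end{equation}
Applying \eqref{eq:kappa} at both $x'$ and $x_0$, the triangle inequality gives
\[
\sum_i\|g_i-g_i^0\|\le2\sqrt{2\ks\Delta},\qquad
\sum_i\|g_i-g_i^0\|^2\le\frac{8\ku\Delta}n .
\]
Since $\gamma\ge\gamma_*$ and $k=\min\{\gamma,n\}$, at least one of the following cases holds.

\medskip
\noindent\textbf{Case 1:} $\gamma^2k\ge32\lambda^2\ks$. Using $\rho=2\sqrt{\Delta/k}$,
\[
H\le2\sqrt{2\ks\Delta}\,\rho\lambda=\Delta\sqrt{32\lambda^2\ks/k}\le\gamma\Delta .
\]
By \eqref{eq:EH}, $E\le2\gamma\Delta$.

\medskip
\noindent\textbf{Case 2:} $\gamma^2\ge192\ku/n$. By Cauchy--Schwarz and \eqref{eq:offset},
\[
H^2\le\frac{8\ku\Delta}n\cdot\frac{12E}\gamma\le\frac{\gamma\Delta E}2 .
\]
Thus $H\le\gamma\Delta/2+E/4$. Now \eqref{eq:EH} gives $E\le2\gamma\Delta$, and then $H\le\gamma\Delta$.

\medskip
In both cases $H\le\gamma\Delta$ and $2E\le4\gamma\Delta=\gamma k\rho^2$. Summing \eqref{eq:energy} over $i$ yields
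\[
\sum_i(b_i-\gamma)\le\gamma k\le\gamma n,\qquad
\sum_t\alpha_t\sum_i\|d_{i,t}\|^2\le k\rho^2 .
\]
The first inequality shows that the next step does not abort. The first step does not abort either, so all $6\gamma$ steps are executed.

A step with $\alpha_t<1$ has $\alpha_t\max_i\|d_{i,t}\|^2>\rho^2$. By the second inequality, there are at most $k\le\gamma$ such steps. At least $5\gamma$ steps therefore have $\alpha_t=1$, and $W\ge5\gamma$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:chain}}

Define $\theta>0$ by $2r^2(\cosh\theta-1)=1$, so that $\theta\le1/r$. Let $\xi_j^*$ be proportional to $\cosh(\theta(2r+\frac12-j))$, with $\sum_{j=1}^{2r}\xi_j^*=1$. This sequence decreases. If we extend the formula to $j=2r+1$, then $\xi_{2r+1}^*=\xi_{2r}^*$. Hence, for $2\le j\le2r$,
\[
\partial_jQ(\xi^*)=r^2(2\xi_j^*-\xi_{j-1}^*-\xi_{j+1}^*)+\xi_j^*=0 .
\]
All the partial derivatives sum to $\sum_j\xi_j^*-1=0$, so the first one vanishes too. Thus $\xi^*$ is the minimizer.

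The hyperbolic cosines lie in $[1,\cosh2]\subset[1,4]$, which gives $1/(8r)\le\xi_j^*\le2/r$. Finally, $Q(\xi)+\xi_1$ is positively homogeneous of degree two, so stationarity implies $Q(\xi^*)=-\xi_1^*/2\ge-1/r$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\min M\le F^*$, Algorithm~\ref{alg:main} maintains $F(x)-F^*\le\Delta$. Its output is therefore correct, and every stage is called with $\epsilon<\Delta\le\Delta_0$.

We claim that every stage with $\gamma\ge\gamma_*$ is accepted. Let $x_0$ denote its starting point. Lemmas~\ref{lem:descent} and~\ref{lem:stabilize}, together with $E\ge0$, give
\begin{equation}\label{eq:final}
F(x')+\ip g{\bar x-x'}-M(x)\le\frac1{10}\|x-x_0\|^2+\frac\Delta5
\end{equation}
for all $x$, all $x'$ with $F(x')-F^*\le\Delta$, and all $g\in\partial F(x')$.

First we show that $F(\bar x)-F^*\le\Delta$. Otherwise, choose $x'$ on the segment from $x^*$ to $\bar x$ with $F(x')-F^*=\Delta$. Convexity gives $\ip g{x'-x^*}\ge\Delta$. As $\bar x-x'$ is a positive multiple of $x'-x^*$, we have $\ip g{\bar x-x'}\ge0$. Then \eqref{eq:final} at $x=x^*$ implies $\Delta\le2\Delta/5$, a contradiction.

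We may therefore take $x'=\bar x$ in \eqref{eq:final}. Let $x_M$ minimize $M$, and put $\Gamma=F(\bar x)-M(x_M)$. The Hessian of $M$ is the identity, so
\[
\tfrac12\|x_M-x_0\|^2=M(x_0)-M(x_M)\le F(x_0)-F(\bar x)+\Gamma\le\Delta+\Gamma .
\]
Now \eqref{eq:final} at $x=x_M$ gives $\Gamma\le(\Delta+\Gamma)/5+\Delta/5$. Thus $\Gamma\le\Delta/2$, and the stage is accepted.

It follows that $\gamma$ never exceeds $\bar\gamma=\max\{1,2\gamma_*\}$. There are $J=\lceil\log_2(\Delta_0/\epsilon)\rceil$ accepted stages, each of at most $6\bar\gamma$ steps. The rejected stages use distinct powers of two, so together they have at most $6\bar\gamma$ steps.

Conditionally on the past, each step costs $O(n\lambda)$ queries in expectation, by Lemma~\ref{lem:inner}. This also covers the $n$ values needed for $M_t$, and the $2n$ queries per stage for the $g_i^0$ and $F(\bar x)$. The expected total is $O(n\lambda\bar\gamma J)$, and in particular the method stops almost surely. Since $\gamma_*\le14\lambda P(\ks,\ku)$, the theorem follows. \hfill$\square$

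\subsection{Implementing the Algorithm for Linear Models}

Let $f_i(x)=h_i(\ip{a_i}x)$ with $h_i$ convex and $a_i\ne0$. The proximal point \eqref{eq:oracle} is $u+\tau a_i$, where $\tau$ minimizes
\[
h_i\big(\ip{a_i}u+\tau\|a_i\|^2\big)+\frac b2\,\tau^2\|a_i\|^2 .
\]
For the scaled hinge loss $h_i(t)=w(1-t)_+$, the solution is $(1-\ip{a_i}u)/\|a_i\|^2$ clipped to $[0,w/b]$. A query then takes $O(d)$ arithmetic operations. The vectors $g_i^0$, $v_i$, $y_{i,t}$ and $d_{i,t}$ are all multiples of $a_i$, and $\bar x$ and $M$ can be accumulated during the stage. Beyond the data, AdaPen therefore stores $O(n+d)$ numbers.

\end{document}
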